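# Coarse Stochastic Rounding Makes Linear Losses Asymptotically Worst-Case for the Last Iterate of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke et al. (2025) estimate the privacy of the final model of DP-SGD by treating the losses as linear. Their estimate can be far below the composition bound, but it is false for worst-case losses. We prove that it becomes asymptotically valid for *all* losses when gradients are evaluated at a coarse, stochastically rounded copy of the full-precision weights.

Fix the noise multiplier $\sigma$ and the product $q\sqrt T$, where $q$ is the Poisson sampling rate and $T$ is the number of steps. Let $T\to\infty$, and let the ratio of grid width to learning rate grow, however slowly. Then the worst-case privacy curve over all losses, datasets and dimensions has the same limit as the linear one. We give non-asymptotic bounds, with unoptimized constants. As $\sigma\to0$, the required ratio is $e^{(1+o(1))/\sigma^2}$. For small $\sigma$, rounding to nearest fails at every fixed grid width.

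The same proof covers unmodified DP-SGD with a linear regularizer, on datasets where each parameter influences the gradients of at most $k$ records. In the same limit, the worst case is the linear estimate if $kq\to0$ and the composition bound if $kq\to\infty$.

## 1 Introduction

DP-SGD (Bassily et al., 2014; Abadi et al., 2016) is normally analyzed by composition, which charges for every iterate even if only the last is published. For linear losses this is wasteful. There the final model shows only a noisy count of how often a record was sampled, and it says nothing about when.

Steinke et al. (2025) propose using the linear calculation as a heuristic for general losses. It bounds their audits of vision and language models, and they set it as a target for theory. They also show that it can fail, because a suitable loss inspects each noisy update and records what it finds in the weights. Annamalai (2024) gives a related construction. A guarantee that matches the heuristic therefore seems to require assumptions on the loss, and those are hard to verify for a neural network.

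However, these attacks also use a property of the implementation. The loss must be able to read the weights precisely enough to notice one example's gradient, and the trainer controls that precision. We therefore ask:

> Does limiting how the losses read the weights make the linear heuristic valid, with no convexity or smoothness assumption?

### 1.1 Background & Related Work

**Last-iterate guarantees.** The exact analysis of linear losses appears in Choquette-Choo et al. (2024) and Steinke et al. (2025). Amplification by iteration (Feldman et al., 2018; Ye & Shokri, 2022; Altschuler & Talwar, 2022; Bok et al., 2024) uses contractive updates, which usually come from convexity and smoothness. Asoodeh & Diaz (2023) and Chien & Li (2025) treat non-convex losses on bounded domains, the latter under Hölder-continuous gradients. These results show that the influence of old updates fades. We assume neither a bounded domain nor any continuity of the gradients, and we remove a different cost: the excess of subsampled over full-batch training.

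**Low precision.** Keeping full-precision master weights while computing gradients at a stochastically rounded copy is an established technique (Courbariaux et al., 2015; Zhang et al., 2022). In the privacy literature, dithering has been applied to updates and outputs in order to implement a noise mechanism (Hegazy et al., 2023; Kalinin & Pagh, 2026). Commey (2026) shows that data-dependent scaling in mixed-precision training can break privacy. We round only the point at which gradients are evaluated, on a fixed grid.

**Other amplification effects.** Dong et al. (2025) obtain amplification by randomly choosing which parameters a record updates. In our setting the protected record may update any parameters. If the weights were read with additive *Gaussian* error, the algorithm would be a correlated-noise mechanism of the kind analyzed by Choquette-Choo et al. (2024). Rounding error is bounded and depends on the weights, so that reduction does not apply.

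### 1.2 Our Contributions

Our main result, Theorem 1, bounds the privacy loss of DP-SGD with stochastic rounding, uniformly over losses, regularizers, datasets and dimensions. It requires a small sampling rate. For long runs with fixed $\sigma$ and $q\sqrt T$, and a grid that is coarse relative to the learning rate, the bound matches the heuristic, including the leading constant (Corollary 2). To our knowledge, no earlier guarantee matches it for arbitrary losses.

We also determine, up to powers of $\sigma$ when $\sigma$ is small, how coarse and how random the rounding must be (Theorem 4). For unmodified DP-SGD with a linear regularizer, we determine the order of the number of non-linear records needed to defeat the heuristic in long runs (Theorems 3 and 5).

**Implications:** The known counterexamples do not rule out a last-iterate advantage for arbitrary losses. Asymptotically, the advantage follows from a condition that can be checked in the training code.

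## 2 Privacy Analysis under Stochastic Rounding

We use Poisson sampling, add/remove neighbours and clipping norm $1$. The record in which two neighbouring datasets differ is the *canary*. We write $\bar\Phi$ for the standard Gaussian upper tail.

For a grid width $w>0$ and $N\in\mathbb N\cup\{\infty\}$, define
$$\mathsf{round}_{w,N}(z)=w\lfloor z/w+U\rfloor ,$$
where $U$ is uniform on $\{(j-\tfrac12)/N:j\in[N]\}$, or on $[0,1]$ if $N=\infty$. Thus $N=\infty$ is unbiased stochastic rounding, $N=2^b$ uses $b$ random bits, and $N=1$ rounds to nearest.

> **Algorithm 1: DP-SGD with a rounded working copy**
>
> Start from a data-independent $\mathbf m_0\in\mathbb R^d$. For $t=1,\dots,T$:
>
> 1. Form $B_t$ by including each record independently with probability $q$.
> 2. Set $\widetilde{\mathbf m}_{t-1}=\mathsf{round}_{w,N}(\mathbf m_{t-1})$, with a fresh $U$ for each coordinate.
> 3. Draw $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ and set
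> $$\mathbf m_t=\mathbf m_{t-1}-\eta\Big(\sum_{i\in B_t}\mathsf{clip}\big(\nabla\ell(\widetilde{\mathbf m}_{t-1},x_i)\big)+\nabla r(\widetilde{\mathbf m}_{t-1})+\xi_t\Big).$$
>
> Return $\mathbf m_T$.

Here $\mathsf{clip}(g)=g/\max\{1,\|g\|_2\}$. The gradients of the loss $\ell$ and the regularizer $r$ may be any measurable vector fields. Since $\eta$ multiplies a sum of gradients, it is the largest distance that one example can move the model in one step.

The *privacy curve* of a pair of distributions $(P,Q)$ is
$$\delta(\varepsilon)=\sup_S\max\{P(S)-e^\varepsilon Q(S),\ Q(S)-e^\varepsilon P(S)\}.$$
The linear heuristic $\delta_{T,q,\sigma}$ is the curve of $\mathsf{Binomial}(T,q)+\mathcal N(0,\sigma^2T)$ versus $\mathcal N(0,\sigma^2T)$. Its inverse is $\varepsilon_{T,q,\sigma}(\delta)=\min\{\varepsilon\ge0:\delta_{T,q,\sigma}(\varepsilon)\le\delta\}$. We write $\delta^{\mathrm G}_\mu$ for the curve of $\mathcal N(\mu,1)$ versus $\mathcal N(0,1)$.

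Given a *read precision* $\theta\in(0,1]$, put
$$\mu=\frac{q\sqrt T}{\sigma},\qquad \gamma=\Big(1+\frac1\sigma\Big)\Big(\theta^{1/3}+\theta^{1/2}e^{1/(2\sigma^2)}\Big),\qquad \zeta=e^{5/\sigma^2}\Big(q+\frac1T\Big)^{1/3}.$$

**Theorem 1 (Privacy for arbitrary losses).** *There is a universal constant $C$ for which the following holds. Let $w\ge\eta$ and $\theta=\max\{\eta/w,1/N\}$. Suppose $\alpha>1$ satisfies*
$$(2\alpha+4)\,q\,e^{(2\alpha+4)/\sigma^2}\le1.\tag{1}$$
*For every dimension, loss and regularizer, the output laws $P,Q$ of Algorithm 1 on neighbouring datasets have Rényi divergences*
$$\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}\le\frac{\alpha\mu^2}{2}\,(1+C\gamma+C\alpha\zeta)^2,\tag{2}$$
*and their privacy curve satisfies, for all $\varepsilon\ge0$,*
$$\delta(\varepsilon)\le\delta_{T,q,\sigma}(\varepsilon)+Ce^\varepsilon\mu(\gamma+\zeta).\tag{3}$$
*Both bounds remain true if all the working copies are also released.*

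Condition (1) has the same form as the restriction $\alpha\lesssim\sigma^2\log(1/q)$ in the moments accountant of Abadi et al. (2016).

By the *long-run regime* we mean that $\sigma$ and $\mu$ are fixed, $T\to\infty$, and $q=\mu\sigma/\sqrt T$. Let $\delta^*(\varepsilon)$ be the supremum of the privacy curve over all dimensions, losses, regularizers and neighbouring datasets. Let $\varepsilon^*(\delta)$ be its inverse.

**Corollary 2 (Linear losses are asymptotically worst-case).** *In the long-run regime, suppose $\theta\to0$. Then $\delta^*(\varepsilon)$ and $\delta_{T,q,\sigma}(\varepsilon)$ both converge to $\delta^{\mathrm G}_\mu(\varepsilon)$ for every $\varepsilon\ge0$. For any sequence $\delta=\delta_T\in(0,1)$ with $\log(1/\delta)=O(\log T)$,*
$$\varepsilon_{T,q,\sigma}(\delta)\le\varepsilon^*(\delta)\le(1+o(1))\,\varepsilon_{T,q,\sigma}(\delta)+o(1).$$

The proofs are in Appendices A and B. The idea is as follows.

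Suppose the canary pushes the weights in a unit direction $v_t$, and let $Z_t$ be the standardized noise. The likelihood ratio of step $t$ is
$$1+q\langle v_t,Z_t\rangle/\sigma+qR_t ,$$
where $R_t$ collects the Hermite terms of degree at least two. The linear terms have total variance $\mu^2$, which is what the heuristic charges. The remainders account for the rest of the composition bound.

Averaging the noise over a long window nearly erases $R_t$. To exploit $R_t$, the losses must therefore distinguish noise paths that have the same sum over the window. A rounded reading does so only rarely in any one coordinate. We combine the coordinates at no cost in $d$, using the fact that they are independent given the readings, whatever the losses do.

### 2.1 Baselines

Full-batch training with the same expected step and the same noise variance has curve $\delta^{\mathrm G}_\mu$ (Dong et al., 2022). In the long-run regime, composition gives $\delta^{\mathrm G}_{\kappa_0\mu}$, where
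$$\kappa_0=\sigma\sqrt{e^{1/\sigma^2}-1}$$
(Bu et al., 2020). The factor $\kappa_0$ is about $1.3$, $3.7$ and $9.1$ at $\sigma=1$, $0.5$ and $0.4$. Corollary 2 replaces it by $1$.

The gain can be polynomial in $T$. Fix $\mu$ and take $\sigma^{-2}=(\ln T)/100$, $w/\eta=T^{1/20}$ and $N=\infty$. At Rényi order two, composition gives
$$T\ln\big(1+q^2(e^{1/\sigma^2}-1)\big)=T^{1/100-o(1)},$$
while (2) gives $(1+o(1))\mu^2$. The rounding error per coordinate is at most $\eta T^{1/20}$, far below the total injected noise $\eta\sigma\sqrt T$.

## 3 Unmodified DP-SGD with Sparse Reads

Reading a weight rarely has the same effect as reading it coarsely. In this section there is no rounding, so $\widetilde{\mathbf m}_t=\mathbf m_t$.

Say that a record $x$ *reads* coordinate $i$ if $\nabla\ell(\mathbf m,x)$ depends on the $i$-th coordinate of $\mathbf m$. A dataset has *read degree* at most $k$ if each coordinate is read by at most $k$ of its records.

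**Theorem 3 (Privacy under sparse reads).** *Consider unmodified DP-SGD with a linear regularizer, releasing only $\mathbf m_T$. Let $1\le k\le1/q$, and assume (1). Then (2) and (3) hold with $\theta=kq$ for every neighbouring pair whose smaller dataset has read degree at most $k$. The canary is unrestricted. If $kq\to0$ in the long-run regime, the conclusions of Corollary 2 hold for the worst case over these instances.*

Linear losses have read degree zero. A dataset of linear records together with $k$ arbitrary records has read degree at most $k$. So does a dataset for which only an embedding table is trained and each row is used by at most $k$ records, whatever frozen network sits on top.

## 4 Counterexamples

We now show that the restrictions on reading are needed. Both constructions use the idea of Steinke et al. (2025) and Annamalai (2024) of testing each update and storing the outcome in the model. Details are in Appendix C.

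### 4.1 Rounding That Is Too Fine or Too Predictable

**Theorem 4.** *Fix $\eta$, $w\ge\eta$ and $N$, and let $\theta=\max\{\eta/w,1/N\}$. In the long-run regime there are instances of Algorithm 1, with $C^\infty$ loss and regularizer and with $d\le T^2$, for which a statistic of $\mathbf m_T$ converges in law to $\mathcal N(0,1)$ without the canary and to $\mathcal N(\kappa\mu,1)$ with it. The factor $\kappa$ satisfies:*

*(a) $\kappa^2\ge c\,\theta\,\sigma^7e^{1/\sigma^2}$ whenever $\sigma\le\sigma_0$, for universal constants $c,\sigma_0>0$;*

*(b) $\kappa>2$ if $N=1$ and $\sigma=1/2$, whatever the grid width.*

The attack waits for two readings that locate a weight almost exactly. It then places that weight just below a rounding boundary, where the canary's gradient greatly increases the chance of crossing.

Theorems 1 and 4 together give a sharp exponent. Let $\rho$ be the long-run limit superior of the worst-case order-two Rényi divergence, divided by $\mu^2$. Rényi divergence is lower semicontinuous under weak convergence (van Erven & Harremoës, 2014). Applying this to linear losses and to Theorem 4 gives, for $\sigma\le\sigma_0$,
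$$\max\{1,\ c\,\theta\sigma^7e^{1/\sigma^2}\}\le\rho\le(1+C\gamma)^2 .$$
Now set $\theta=e^{-s/\sigma^2}$ and let $\sigma\to0$. If $s>1$, then $\rho\to1$. If $0\le s<1$, then $\rho=e^{(1-s+o(1))/\sigma^2}$. Rounding to nearest has $s=0$, so it retains the full exponent of the composition bound.

### 4.2 The Number of Malicious Records

**Theorem 5.** *In the long-run regime, suppose $kq\to\infty$. The worst-case privacy curve of the last iterate of unmodified DP-SGD, over linear regularizers and neighbouring pairs whose smaller dataset has read degree at most $k$, converges pointwise to the composition limit $\delta^{\mathrm G}_{\kappa_0\mu}$. Instances with $k$ records besides the canary suffice.*

So the transition from the heuristic to composition occurs at $k\asymp1/q$, that is, at a constant number of malicious records per minibatch.

## 5 Discussion & Implications

Steinke et al. observe that their audits barely depend on the batch size, although the composition bound does. Corollary 2 proves a worst-case version of this for Algorithm 1. The limiting guarantee depends on $q$ and $\sigma$ only through $q/\sigma$, so dividing both by a constant costs no privacy in the limit.

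The results have several limitations.

- The constants and the error term $\zeta$ are not optimized. Theorem 1 is not a numerical accountant for current training runs.
- The master weights and the Gaussian noise are modelled as exact reals, and the grid does not adapt to the master weights.
- Weight decay must be computed from the working copy. Momentum and adaptive optimizers are not covered.
- We prove no utility guarantee. Rounding errors are never added directly to the master weights, but they do change the gradients.
- Our upper bounds do not cover dense networks trained with exact or nearest-rounded weights.

## 6 Conclusion

In long runs, a loss can exceed the linear heuristic by a non-vanishing amount only if it reads the weights both precisely and often. Coarse stochastic rounding prevents this for every loss, and sparse parameter sharing prevents it without changing the algorithm. It remains open to find the optimal rate in $\theta$ and to turn the analysis into a practical accountant.

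## A Proof of Theorems 1 and 3

Throughout, $C$ is a universal constant that may change between lines. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use three standard inequalities; see O'Donnell (2014) for the first two.

- **Efron–Stein.** If $Y_1,\dots,Y_d$ are independent, then $\operatorname{Var}f(Y)\le\sum_i\|f-\mathbb E[f\mid Y_{-i}]\|_2^2$.
- **Hypercontractivity.** If $f$ is a function of a standard Gaussian vector and $f^{=l}$ is its Hermite component of degree $l$, then $\|f\|_p^2\le\sum_l(p-1)^l\|f^{=l}\|_2^2$ for $p\ge2$.
- **Burkholder.** Martingale differences satisfy $\|\sum_t d_t\|_4^2\le C\sum_t\|d_t\|_4^2$.

We also use that the degree-$l$ component of $e^{\langle h,Z\rangle-|h|^2/2}$ has squared norm $|h|^{2l}/l!$.

### A.1 A process with limited reads

Fix $X_0\in\mathbb R^d$ and an empty history $H_0$. Step $t$ has two parts.

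1. Draw a fresh seed $\omega_t$. Then draw readings $Y_{t,i}\sim K_{t,i}(\omega_t,X_{t-1,i})$, conditionally independently over $i\in[d]$. Set $H_t=(H_{t-1},\omega_t,Y_t)$.
2. Draw a fresh $Z_t\sim\mathcal N(0,I_d)$ and set
$$X_t=X_{t-1}+u_t(H_t)+b_t\,v_t(H_t,X_{t-1})+\sigma Z_t .$$

The maps $u_t$ and $v_t$ are arbitrary measurable maps with $|v_t|\le1$. The process is *$\theta$-limited* if its reading kernels satisfy
$$\mathbb E_{\omega_t}\mathrm{TV}\big(K_{t,i}(\omega_t,x),K_{t,i}(\omega_t,x')\big)\le\theta\,(1+|x-x'|)\quad\text{for all }t,i,x,x'.\tag{4}$$
We compare three laws of $(H_T,X_T)$. Under $Q$ we set $b_t=0$. Under $P$ the $b_t$ are fresh $\mathsf{Bernoulli}(q)$ variables. Under $P^\circ$ we set $b_t=q$.

**Proposition 6.** *A $\theta$-limited process that satisfies (1) obeys (2) and*
$$\mathrm{TV}(P,P^\circ)\le C\mu(\gamma+\zeta).\tag{5}$$

*Proof of the bounds in Theorems 1 and 3.* Condition on $\mathbf m_0$ and let $X_t=\mathbf m_t/\eta$. Let $\omega_t$ be the minibatch with the canary removed. Let $v_t$ be minus the canary's clipped gradient, and let $u_t$ be minus the sum of all the other gradient terms.

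For Theorem 1, take $Y_t=\widetilde{\mathbf m}_{t-1}/\eta$ and put $\Delta=w/\eta$. Round $x$ and $x'$ with the same $U$. The results differ only if $U$ lies in an arc of length $|x-x'|/\Delta$ modulo $1$. This has probability at most $1/N+|x-x'|/\Delta$, which gives (4).

For Theorem 3, take $Y_{t,i}=X_{t-1,i}$ if some record in $\omega_t$ reads coordinate $i$, and a blank symbol otherwise. Then $u_t$ is a function of $H_t$, and the left side of (4) is at most $kq$.

In both cases (2) follows from Proposition 6 by post-processing.

Each step of $P^\circ$ differs from the corresponding step of $Q$ by a Gaussian mean shift of norm at most $q$. Adaptive composition of $T$ such steps has privacy curve at most $\delta^{\mathrm G}_\mu$ (Dong et al., 2022). So (5) gives
$$\delta(\varepsilon)\le\delta^{\mathrm G}_\mu(\varepsilon)+Ce^\varepsilon\mu(\gamma+\zeta).\tag{6}$$
Now apply (5) with $d=1$, $u_t=0$, $v_t=1$ and blank readings, and let $\theta\downarrow0$. This gives
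$$\delta^{\mathrm G}_\mu(\varepsilon)\le\delta_{T,q,\sigma}(\varepsilon)+C\mu\zeta .\tag{7}$$
Together, (6) and (7) prove (3). ∎

In Sections A.2–A.4 we study a $\theta$-limited process of $n$ steps, and all expectations are taken with $b_t=0$. Let $\mathcal F_t$ be generated by $H_t$ and $Z_1,\dots,Z_{t-1}$, so that $v_t$ is $\mathcal F_t$-measurable. Define
$$\Pi=\mathbb E[\,\cdot\mid H_n,X_n],\qquad \Gamma_t=e^{\langle v_t,Z_t\rangle/\sigma-|v_t|^2/(2\sigma^2)},\qquad R_t=\Gamma_t-1-\langle v_t,Z_t\rangle/\sigma .$$

### A.2 What the readings reveal about a window

**Lemma 7.** *Let $Y\sim K(W)$ for a random variable $W$ and a Markov kernel $K$. Let $W'$ be an independent copy of $W$. For square-integrable $f$,*
$$\operatorname{Var}\big(\mathbb E[f(W)\mid Y]\big)\le\mathbb E\big[(f(W)-f(W'))^2\,\mathrm{TV}(K(W),K(W'))\big].$$

*Proof.* Let $\psi(Y)=\mathbb E[f\mid Y]-\mathbb Ef$ and $V=\mathbb E\psi^2$. Write $K\psi(x)=\int\psi\,dK(x)$. Then
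$$V=\operatorname{Cov}(f(W),K\psi(W))=\tfrac12\,\mathbb E\big[(f(W)-f(W'))(K\psi(W)-K\psi(W'))\big].$$
Cauchy–Schwarz with respect to the measure $|K(W)-K(W')|$ gives
$$|K\psi(W)-K\psi(W')|^2\le2\,\mathrm{TV}(K(W),K(W'))\,\big(K(\psi^2)(W)+K(\psi^2)(W')\big).$$
The last bracket has mean $2V$. A second application of Cauchy–Schwarz gives $V\le\sqrt{BV}$, where $B$ is the claimed bound. ∎

For $t+m-1\le n$, let $S_{t,m}=Z_t+\dots+Z_{t+m-1}$ and $a_m=1/(\sigma^2m)$. Given $S_{t,m}$, the vector $Z_t$ has law $\mathcal N(S_{t,m}/m,(1-1/m)I_d)$. Hence
$$R_{t,m}:=\mathbb E[R_t\mid\mathcal F_t,S_{t,m}]=\exp\Big(\frac{\langle v_t,S_{t,m}\rangle}{\sigma m}-\frac{|v_t|^2}{2\sigma^2m}\Big)-1-\frac{\langle v_t,S_{t,m}\rangle}{\sigma m}.$$
Given $\mathcal F_t$, this variable has only Hermite components of degree $l\ge2$, with squared norms at most $a_m^l/l!$. In particular,
$$\|R_{t,m}\|_2^2\le a_m^2e^{a_m}.\tag{8}$$
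Also $\mathbb E[R_{t,m}\mid\mathcal F_t,S_{t,2m}]=R_{t,2m}$, because $S_{t,2m}-S_{t,m}$ is independent of $(\mathcal F_t,Z_t,S_{t,m})$.

The next lemma is the reason the dimension does not appear. It is in the spirit of the revealment inequality of Schramm & Steif (2010), by which an algorithm that rarely queries each input learns little about low-degree functions.

**Lemma 8.** *Let $t+2m-1\le n$ and $a=a_m$. Put*
$$g_{t,m}=R_{t,m}-R_{t,2m},\qquad\tilde g_{t,m}=\mathbb E[g_{t,m}\mid\mathcal F_t,S_{t,2m},H_{t+2m-1}].$$
*Then $\|\tilde g_{t,m}\|_2^2\le C\theta\,m\,a^2e^a\sqrt{1+1/a}$.*

*Proof.* Condition on $\mathcal F_t$ throughout. Let $W_i=(Z_{t,i},\dots,Z_{t+2m-1,i})$, so that $g=g_{t,m}$ is a function of $W=(W_1,\dots,W_d)$. For $t\le j\le t+2m-1$, let $\mathcal G_j$ be generated by $S_{t,2m}$ and $H_j$. The martingale $M_j=\mathbb E[g\mid\mathcal G_j]$ starts at $M_t=0$ and ends at $\tilde g_{t,m}$.

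*Step 1: the $W_i$ are independent given $\mathcal G_j$.* This holds for $j=t$, since we condition separately on the sum of each $W_i$. Suppose it holds for $j$. We have
$$X_{j,i}=X_{t-1,i}+\sum_{s=t}^ju_{s,i}(H_s)+\sigma\Sigma_{j,i},\qquad\Sigma_{j,i}=\sum_{s=t}^jZ_{s,i}.$$
So, given $\mathcal G_j$, the weight $X_{j,i}$ is a function of $W_i$ alone. The seed $\omega_{j+1}$ is independent of $(\mathcal G_j,W)$. The pairs $(W_i,Y_{j+1,i})$ are therefore independent over $i$ given $(\mathcal G_j,\omega_{j+1})$. Conditioning on their second components preserves independence.

*Step 2: one martingale increment.* Condition on $(\mathcal G_j,\omega_{j+1})$ and write $Y=Y_{j+1}$. Then $M_{j+1}=\mathbb E[g\mid Y]$ has mean $M_j$. By independence of the pairs,
$$\mathbb E[g\mid Y]-\mathbb E[g\mid Y_{-i}]=\mathbb E\Big[\,\mathbb E[g\mid W_{-i},Y_i]-\mathbb E[g\mid W_{-i}]\ \Big|\ Y\Big].$$
Apply Efron–Stein, then Jensen's inequality, then Lemma 7 with $W_{-i}$ fixed. Average over $\omega_{j+1}$ using (4), and then over $\mathcal G_j$. The result is
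$$\|M_{j+1}-M_j\|_2^2\le\theta\sum_i\mathbb E\Big[\big(g(W)-g(W^{(i)})\big)^2\big(1+\sigma|\Sigma_{j,i}-\Sigma'_{j,i}|\big)\Big].\tag{9}$$
Here $W^{(i)}$ is $W$ with $W_i$ redrawn from its law given $\mathcal G_j$, and $\Sigma'_{j,i}$ is the corresponding partial sum. By Step 1, $W^{(i)}$ has the same law as $W$ given $\mathcal G_j$. So it is marginally a standard Gaussian array.

Let $g_i=g-\mathbb E[g\mid W_{-i}]$, where this expectation is under the standard Gaussian law. Then $g(W)-g(W^{(i)})=g_i(W)-g_i(W^{(i)})$.

Take $p'=2+2a$, and let $p$ be its conjugate exponent. The Gaussian moment bound gives
$$\sigma\|\Sigma_{j,i}\|_{p'}\le\sigma\sqrt{2mp'}=2\sqrt{1+1/a}.$$
By the Hölder and triangle inequalities, the right side of (9) is at most
$$20\,\theta\sqrt{1+1/a}\ \sum_i\|g_i\|_{2p}^2 .$$

*Step 3: summing over coordinates.* Conditioning on $S_{t,2m}$ is an orthogonal projection that preserves Hermite degree. Hence $\|g^{=l}\|_2^2\le a^l/l!$ for $l\ge2$, and the lower components vanish. A Hermite monomial of degree $l$ involves at most $l$ of the $W_i$, so $\sum_i\|g_i^{=l}\|_2^2\le l\,\|g^{=l}\|_2^2$.

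Put $\lambda=2p-1=1+2/(1+2a)$. Then $\lambda\le3$ and $\lambda a\le a+1$. Hypercontractivity gives
$$\sum_i\|g_i\|_{2p}^2\le\sum_{l\ge2}l\,\frac{(\lambda a)^l}{l!}\le(\lambda a)^2e^{\lambda a}\le9e\,a^2e^a .$$
Summing the $2m-1$ orthogonal martingale increments proves the lemma. ∎

### A.3 The non-linear terms are nearly invisible

We now spread each step over successively longer windows. Spreading one update over later noise is also the idea behind amplification by iteration (Feldman et al., 2018). Here Lemma 8 takes the place of contractivity.

**Lemma 9.** $\displaystyle\Big\|\Pi\sum_{t=1}^nR_t\Big\|_2\le C\,\frac{\sqrt n}{\sigma}\Big(\gamma+e^{1/\sigma^2}n^{-1/3}\Big).$

*Proof.* Below, $m$ ranges over $1,2,4,\dots$. Let $M$ be the least such value with $\sigma^2M\ge\theta^{-2/3}$. Let $m(t)$ be the largest such value not exceeding $\min\{M,n-t+1\}$. Then
$$R_t=\sum_{m<m(t)}g_{t,m}+R_{t,m(t)}.$$

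We use the following observation. Suppose that $\mathbb E[f_t\mid\mathcal F_t]=0$ and that $f_t$ is $\mathcal F_{t+h}$-measurable whenever $t+h\le n$. Terms in the same residue class modulo $h$ are then orthogonal, so
$$\Big\|\sum_tf_t\Big\|_2^2\le hn\max_t\|f_t\|_2^2.\tag{10}$$

*The differences.* The state $(H_{t+2m-1},X_{t+2m-1})$ is determined by $\mathcal F_t$, $S_{t,2m}$ and $H_{t+2m-1}$. The output $(H_n,X_n)$ is generated from this state by fresh randomness. Hence $\Pi g_{t,m}=\Pi\tilde g_{t,m}$.

Apply (10) to $\tilde g_{t,m}$ with $h=2m$, and use Lemma 8 and $ma_m=\sigma^{-2}$:
$$\Big\|\Pi\sum_{t:\,m(t)>m}g_{t,m}\Big\|_2\le C\,\frac{\sqrt{n\theta}}{\sigma^2}\,e^{a_m/2}(1+\sigma^2m)^{1/4}.$$
Over the scales with $a_m>1$, the factors $e^{a_m/2}$ decrease at least geometrically from $e^{1/(2\sigma^2)}$, and the last factor is bounded. Over the remaining scales $m<M$, the exponential is bounded, and the last factors sum to at most $C\theta^{-1/6}$. The total is at most
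$$C\sqrt n\,\sigma^{-2}\big(\theta^{1/2}e^{1/(2\sigma^2)}+\theta^{1/3}\big).$$

*The terms with $m(t)=M$.* Here $a_M\le\theta^{2/3}\le1$. By (8) and (10), the sum of these $R_{t,M}$ has squared norm at most $CMna_M^2\le Cn\theta^{2/3}/\sigma^2$.

*The terms with $m(t)<M$.* Each value $m$ occurs for at most $m$ indices $t$, and only if $m\le n$. By (8) and the triangle inequality, these terms contribute at most $\sigma^{-2}e^{1/(2\sigma^2)}\log_2(2n)$.

Add the three bounds, using $1/\sigma\le e^{1/(2\sigma^2)}$ and $\log_2(2n)\le Cn^{1/6}$. ∎

### A.4 One block of steps

The likelihood ratios of the full trajectory up to step $t$, relative to the law with $b=0$, are
$$\Lambda_t=\prod_{s\le t}\big(1+q(\Gamma_s-1)\big),\qquad\Lambda^\circ_t=\prod_{s\le t}e^{q\langle v_s,Z_s\rangle/\sigma-q^2|v_s|^2/(2\sigma^2)} .$$
The likelihood ratios of the output are $L=\Pi\Lambda_n$ and $L^\circ=\Pi\Lambda_n^\circ$. Put $\mu_n=q\sqrt n/\sigma$.

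**Lemma 10.** *Assume (1), $n\le2/q$ and $1/n\le2q+1/T$. Then, for $\beta\in\{\alpha,1-\alpha\}$,*
$$\mathbb EL^\beta\le\exp\Big(\tfrac{\alpha(\alpha-1)}2\mu_n^2(1+C\gamma+C\alpha\zeta)^2\Big),\qquad\mathbb E\big(\sqrt L-\sqrt{L^\circ}\big)^2\le C\mu_n^2(\gamma+\zeta)^2 .$$

*Proof.* Let $J=2\alpha+4$, $\chi=e^{3/\sigma^2}-1$ and $\nu=nq^2\chi$. We have $\chi\le3\sigma^{-2}e^{3/\sigma^2}$ and $\mu_n\le\sqrt{2q}\,e^{1/(2\sigma^2)}$. Together with (1), these give
$$\alpha^2\nu\le6\alpha q\,e^{(\alpha+3)/\sigma^2}\le3,\qquad\nu\le C\mu_n\zeta,\qquad\nu^{3/2}\le C\mu_n^2\zeta.\tag{11}$$

*Moments.* Given $\mathcal F_t$, hypercontractivity gives $\|\Gamma_t-1\|_4^2\le\chi$. By (1), we also have $(1-q)^{-J}\le4$ and
$$\|(1+q\Gamma_t)^J\|_2\le(1+qe^{J/\sigma^2})^J\le e .$$
Let $s$ be real with $|s-2|\le J$. Expand $(1+q(\Gamma_t-1))^s$ around $1$ with a second-order remainder. The intermediate point lies in $[1-q,1+q\Gamma_t]$, so Cauchy–Schwarz gives
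$$\big|\mathbb E[(1+q(\Gamma_t-1))^s\mid\mathcal F_t]-1\big|\le C|s(s-1)|q^2\chi .$$
By (11), $|s(s-1)|\nu\le C$. Iterating over steps therefore yields $|\mathbb E\Lambda_t^s-1|\le C|s(s-1)|\nu$ for $t\le n$.

Use this with $s=4$ and Burkholder's inequality, and then with $s=\beta-2$ and $s=2\beta-4$. We obtain
$$\|\Lambda_t-1\|_4^2\le C\nu,\qquad\|\Lambda_n^{\beta-2}-1\|_2\le C\alpha\sqrt\nu.\tag{12}$$

*Linearization.* Let $A=\sum_t\langle v_t,Z_t\rangle/\sigma$, so that $q\|A\|_2\le\mu_n$. Telescoping gives
$$\Lambda_n-1=qA+q\sum_tR_t+q\sum_t(\Lambda_{t-1}-1)(\Gamma_t-1).$$
The last term is a sum of martingale differences. By (12), its $L^2$ norm is at most $C\nu$.

Similarly $\|\Lambda_n^\circ-1-qA\|_2\le C\nu$. Indeed, put $x=q^2/\sigma^2\le\nu/n$. Then $\|\Lambda^\circ_t-1\|_2^2\le e^{nx}-1\le C\nu$. Each martingale increment of $\Lambda^\circ_n-1-qA$ thus has squared norm at most $C\nu(e^x-1)+2(e^x-1-x)\le C\nu^2/n$.

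Apply the contraction $\Pi$, Lemma 9 and (11):
$$\|L-1\|_2\le\mu_n(1+C\gamma+C\zeta),\qquad\|L-L^\circ\|_2\le C\mu_n(\gamma+\zeta).\tag{13}$$

*The Rényi bound.* Define a convex function $\phi$ on $(0,\infty)$ by $\phi(1)=\phi'(1)=0$ and $\phi''(x)=|x^{\beta-2}-1|$. Since $\beta(\beta-1)=\alpha(\alpha-1)$,
$$x^\beta\le1+\beta(x-1)+\alpha(\alpha-1)\big(\tfrac12(x-1)^2+\phi(x)\big),\qquad\phi(x)\le\tfrac12(x-1)^2|x^{\beta-2}-1|.$$
Jensen's inequality, Cauchy–Schwarz, (12) and (11) give
$$\mathbb E\phi(L)\le\mathbb E\phi(\Lambda_n)\le C\alpha\nu^{3/2}\le C\alpha\mu_n^2\zeta .$$
The first claim now follows from $\mathbb EL=1$ and (13).

*The Hellinger bound.* For $x,y\ge0$,
$$(\sqrt x-\sqrt y)^2\le2(x-y)^2+8(x-1)^4 .$$
The first term suffices if $\max\{x,y\}\ge\frac12$, and the second suffices otherwise. Now use (13) and $\mathbb E(L-1)^4\le\mathbb E(\Lambda_n-1)^4\le C\nu^2\le C\mu_n^2\zeta^2$. ∎

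### A.5 Proof of Proposition 6

Let $n_0=\lfloor1/q\rfloor$. If $T<n_0$, use a single block. Otherwise split the run into blocks with lengths in $[n_0,2n_0)$. Every length satisfies the conditions of Lemma 10, and the values $\mu_n^2$ sum to $\mu^2$.

Reveal $(H_t,X_t)$ at the end of every block. This can only increase the divergences. Given its starting state, each block is itself a $\theta$-limited process. The likelihood ratios of the revealed sequence are the products $\prod_jL_j$ and $\prod_jL_j^\circ$ of the conditional block ratios.

Lemma 10 holds for every starting state, so its moment bounds multiply. The choices $\beta=\alpha$ and $\beta=1-\alpha$ give the two directions of (2).

If block $j$ has length $n$, the conditional mean of $\sqrt{L_jL_j^\circ}$ is at least $1-C\mu_n^2(\gamma+\zeta)^2$. Hence
$$\mathbb E\prod_j\sqrt{L_jL_j^\circ}\ge1-C\mu^2(\gamma+\zeta)^2.$$
For densities $f$ and $g$ we have $\mathrm{TV}^2\le2(1-\int\sqrt{fg})$. This proves (5). ∎

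## B Proof of Corollary 2

The argument applies equally to the setting of Theorem 3.

Take an empty dataset, $r=0$, and a canary with a linear loss whose gradient has norm one. Rounding has no effect, and the privacy curve is exactly $\delta_{T,q,\sigma}$. Thus $\delta^*\ge\delta_{T,q,\sigma}$ and $\varepsilon^*\ge\varepsilon_{T,q,\sigma}$.

Condition (1) eventually holds with $\alpha=2$, and $\gamma,\zeta\to0$. By (6) and (7), both curves converge pointwise to $\delta_\mu^{\mathrm G}$.

For the upper bound on $\varepsilon^*$, it suffices to consider subsequences along which $\delta_T$ converges. If the limit is positive, both inverses converge to the same value, because $\delta^{\mathrm G}_\mu$ is continuous and strictly decreasing to zero.

Suppose instead that $\delta\to0$. Put $s=\sqrt{2\ln(1/\delta)}$ and $\alpha=1+s/\mu$. Then $\alpha=O(\sqrt{\log T})$, so (1) eventually holds and $\alpha\zeta\to0$. A Rényi bound $D$ of order $\alpha$ implies $(D+\ln(1/\delta)/(\alpha-1),\delta)$-DP (Mironov, 2017). Hence $\varepsilon^*(\delta)\le(1+o(1))\mu s$.

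By Chebyshev's inequality, $\mathsf{Binomial}(T,q)/(\sigma\sqrt T)$ is at least $\mu'=\mu-2\sqrt q/\sigma$ with probability at least $3/4$. Choose $z$ with $\frac34\bar\Phi(z-\mu')=2\delta$, so that $z=(1+o(1))s$. Testing whether the linear output exceeds $z\sigma\sqrt T$ gives
$$\varepsilon_{T,q,\sigma}(\delta)\ge\ln\frac{\delta}{\bar\Phi(z)}=\ln\frac{3\,\bar\Phi(z-\mu')}{8\,\bar\Phi(z)}=(1-o(1))\mu s .\qquad∎$$

## C Counterexample Details

We rescale so that $\eta=1$, start from $\mathbf m_0=0$, and call a negative gradient a *push*. Below, $Z$ is a standard scalar Gaussian.

### C.1 Proof of Theorem 4

The grid width is now $\Delta=w/\eta\ge1$. We compare the empty dataset with the dataset that contains only the canary. As before, $X_t$ denotes the weights and $Y_t$ the rounded copy of $X_{t-1}$.

**Implementing memory.** Any assignment of pushes to grid points is realized by a $C^\infty$ function. To build it, multiply the required linear function at each grid point by a bump that equals $1$ nearby, with disjoint supports.

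Suppose we want to run a finite automaton on the readings. Number its states by integers, with initial state $0$, and reserve one coordinate as a register. When the register reads $y$, decode the state as the integer nearest $y/T$. The regularizer computes the next state $s'$ and pushes the register by $s'T-y$.

The register's next value and next reading are both within $2\Delta+\sigma|Z|$ of $s'T$. With probability tending to one, every decoding is therefore correct, including the one from $\mathbf m_T$. So we may assume that both pushes can use finite memory, and that the final memory is released.

**Rounding boundaries.** Let $x_0=\Delta/(2N)$ and $x_1=\Delta-x_0$. A weight $x$ has positive probability of reading at most $0$ exactly when $x<x_1$. A weight $x_0+z$ reads at least $\Delta$ with probability $\pi(z)$, where $\pi(z)=0$ for $z<0$ and
$$\pi(z)=\min\{1,(\lfloor Nz/\Delta\rfloor+1)/N\}\quad\text{for }z\ge0 .$$
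For $N=\infty$ the last expression is $\min\{1,z/\Delta\}$. Put $\pi_b=\mathbb E\,\pi(\sigma Z-2+b)$ for $b\in\{0,1\}$.

**The attack.** For each $3\le t\le T-1$, reserve a separate group of $T$ coordinates. Given a parameter $h>0$, treat group $t$ as follows.

1. At step $t-1$, remember which coordinates read at least $\Delta$. The regularizer pushes every coordinate of the group by $x_1-x_0+h$.
2. At step $t$, call a remembered coordinate *pinned* if it now reads at most $0$. The regularizer pushes the first pinned coordinate by $x_0-x_1-2$. The canary, if sampled, pushes it by $1$.
3. At step $t+1$, increment a counter if that coordinate reads at least $\Delta$.

The group receives no other pushes.

**Analysis.** A remembered coordinate has $X_{t-2}\ge x_0$. Given $X_{t-2}$, its next value is $\mathcal N(x_1+h',\sigma^2)$ for some $h'\ge h$. Given also that it is pinned, the gap $s=x_1-X_{t-1}>0$ has density proportional to
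$$e^{-h's/\sigma^2}\,e^{-s^2/(2\sigma^2)}\,\mathbb P[\text{reading}\le0\mid\text{weight}=x_1-s].$$
The last factor is positive for every $s>0$. So the gap tends to zero in probability as $h\to\infty$, uniformly over $h'\ge h$.

For fixed $h$, a coordinate is pinned with probability at least $c_h/\sqrt T$, where $c_h>0$ does not depend on $t$ or $T$. To see this, restrict to $X_{t-2}\in[x_0+1,x_0+2]$ and use $X_{t-2}\sim\mathcal N(0,\sigma^2(t-2))$. Let $h\to\infty$ slowly enough that the pinning probability is eventually at least $T^{-2/3}$. Then all groups contain a pinned coordinate, except with probability at most $Te^{-T^{1/3}}$.

Conditional on this event, the counter is a sum of independent bits. Bit $t$ has mean $\pi_{0,t}$ without the canary and $\pi_{0,t}+q(\pi_{1,t}-\pi_{0,t})$ with it. Since $z\mapsto\mathbb E\pi(z+\sigma Z)$ is bounded and continuous, $\pi_{b,t}\to\pi_b$ uniformly in $t$.

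Standardize the counter by its mean and variance without the canary. Since $q\sqrt T=\mu\sigma$, the central limit theorem gives the stated limits with
$$\kappa=\frac{\sigma(\pi_1-\pi_0)}{\sqrt{\pi_0(1-\pi_0)}} .$$

For (a), let $\sigma\le1$. We have $\pi(z)\le\theta(1+z)$ for $z\ge0$, and $\pi(z)\ge\theta\sigma^2$ for $z\ge\sigma^2$. Standard Gaussian tail bounds give
$$\pi_0\le2\theta\,\bar\Phi(2/\sigma)\le\theta\sigma e^{-2/\sigma^2},\qquad\pi_1\ge\theta\sigma^2\,\bar\Phi(\sigma+1/\sigma)\ge c'\theta\sigma^3e^{-1/(2\sigma^2)}$$
for a universal $c'>0$. For small $\sigma$ we therefore have $\pi_1\ge2\pi_0$, and
$$\kappa^2\ge\frac{\sigma^2\pi_1^2}{4\pi_0}\ge c\,\theta\sigma^7e^{1/\sigma^2}.$$

For (b), $\pi_0=\bar\Phi(4)<3.17\times10^{-5}$ and $\pi_1=\bar\Phi(2)>0.02275$. Hence $\kappa^2>4.07$. ∎

### C.2 Proof of Theorem 5

The upper bound is the composition limit of Bu et al. (2020), stated in Section 2.1.

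For the lower bound, put $B=kq\to\infty$. Fix a period $p$, and write $[z]$ for the representative of $z$ modulo $p$ in $[-p/2,p/2)$. Fix a $p$-periodic step function $\psi$ with $|\psi|\le\frac12$, $\mathbb E\psi(\sigma Z)=0$ and $\mathbb E\psi(\sigma Z)^2>0$.

**The instance.** The coordinates are a clock $\tau$, an accumulator $y$ and sensors $z_1,\dots,z_T$. The regularizer is $-T\tau$. With probability tending to one, the integer nearest $\tau/T$ always equals the number of completed steps. The losses may therefore depend on the step number $t$.

The canary has loss $-z_t$. Each of the $k$ other records has loss
$$[z_t]^2/(2B)-y\,\psi(z_{t-1}),$$
with the second term omitted when $t=1$. Once $B\ge p$, no gradient is clipped.

These losses are smooth off a closed null set, which the trajectory avoids almost surely. Multiply them by a smooth cutoff that vanishes near this set and equals $1$ outside a sufficiently thin neighbourhood of it. This makes them $C^\infty$ and changes the trajectory with probability $o(1)$.

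**Analysis.** Let $D_t\sim\mathsf{Binomial}(k,q)$ count the other records sampled at step $t$. Let $\sigma Z_t$ be the noise added to sensor $t$ at that step. Afterwards the sensor equals $W_t+b_t$ modulo $p$, where
$$W_t=(1-D_t/B)\,[z_t]+\sigma Z_t$$
and $z_t$ is its previous value. The final accumulator therefore satisfies
$$\frac{y}{B\sqrt T}=\frac1{\sqrt T}\sum_{t<T}V_t+\mathcal N(0,\sigma^2/B^2),\qquad V_t=\frac{D_{t+1}}B\,\psi(W_t+b_t).$$

We have $D_t/B\to1$ in $L^2$ and $q\to0$, and $\psi$ is bounded and almost everywhere continuous. So under either hypothesis, $V_t-\psi(\sigma Z_t)\to0$ in $L^2$, uniformly in $t$. These differences are independent when their indices are at least two apart. The variance of their sum is thus $o(T)$.

It follows that, after centering, $y/(B\sqrt T)$ converges to $\mathcal N(0,\mathbb E\psi(\sigma Z)^2)$ under both hypotheses. The two means differ by
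$$\frac q{\sqrt T}\sum_{t<T}\mathbb E\big[\psi(W_t+1)-\psi(W_t)\big]\longrightarrow\mu\sigma\,\mathbb E\psi(\sigma Z+1).$$
Threshold tests now show that the limit inferior of the privacy curve is at least $\delta^{\mathrm G}_{\kappa\mu}$, where
$$\kappa=\sigma\,\frac{\big|\mathbb E\big[\psi(\sigma Z)\,(e^{Z/\sigma-1/(2\sigma^2)}-1)\big]\big|}{\|\psi(\sigma Z)\|_2}.$$
This ratio is unchanged by rescaling $\psi$, and periodic step functions of arbitrary period are dense in Gaussian $L^2$. Its supremum over $p$ and $\psi$ is therefore $\sigma\|e^{Z/\sigma-1/(2\sigma^2)}-1\|_2=\kappa_0$. ∎
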